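# What an Invariant Conditional Is Worth: The Label Complexity of Causal Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several tasks share the conditional distribution of the target given a subset of the predictors, while the other predictors change arbitrarily. The best predictor for a new task generally uses all variables. We determine how many labels from the new task are needed to learn it, for bounded targets and any function class of finite uniform entropy, without assumptions on the distribution of the predictors. The answer is given by a combinatorial quantity, the *reversal dimension* $r(\varepsilon)$. Assume that the new regression function lies in the class, and that the learner has an accurate estimate of the shared conditional mean and a finite unlabeled sample. The minimax number of labels for excess squared error $\varepsilon$ is then $r(\varepsilon)/\varepsilon$, up to logarithmic factors, constant changes of scale and an additive $1/\varepsilon$. For half-spaces, the reversal dimension is the number of non-invariant predictors, however many invariant ones there are. For arbitrary binary labels, the same dimension bounds the number of labels needed to approach twice the best error in the class, and this fails for every smaller factor. The results concern sample sizes; our procedure is not computationally efficient.

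## 1. Introduction

Causal reasoning suggests that the conditional distribution of a target given suitable predictors stays the same when the environment changes. A model restricted to these predictors is protected against the change, but it can be much less accurate than one that uses all variables (Nastl and Hardt, 2024). Invariance also has a second use. The invariant regression is an average of the full regression in every task, so it constrains the full regression. We study how much this constraint helps.

### 1.1 Learning a new task from an invariant conditional

We want to predict $Y$ from $X\in\mathbb R^p$ in a test task $P$. A set $S$ of $s$ predictors is *invariant*: the law of $Y$ given $X_S$ is the same in $P$ and in the training tasks. The other $q=p-s$ predictors, $X_N$, may be related to $(X_S,Y)$ differently in each task. Training data and unlabeled test examples are plentiful, and test labels are scarce.

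Rojas-Carulla et al. (2018) proposed this setting. They proved that the invariant predictor $E[Y\mid X_S]$ is optimal against an adversarial test task. They then asked whether invariance can be combined with test examples so as to improve on learning from those examples alone. They gave a Gaussian missing-data method for this purpose and stated that they had no guarantee for it. We study their question for general function classes and over all learning procedures.

### 1.2 Prior work

One line of work concerns **finding invariant predictors** and their worst-case risk (Peters et al., 2016; Arjovsky et al., 2019; Pfister et al., 2021; Kühne et al., 2026).

A second line concerns **adapting with test data**. Closest to our question are Kostin et al. (2026). For linear regression, they give matching bounds on when test labels allow a learner to match the best of several subset models trained on the source. Our benchmark is the best predictor of the test task, which may be far from every such model. Eastwood et al. (2023) recover this predictor without test labels when $X_S$ is informative and independent of $X_N$ given $Y$; see also Jiang and Veitch (2022). We assume no independence and restrict the regression function instead.

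In statistics, **combining a reduced regression with a small complete sample** has a parametric asymptotic theory (Imbens and Lancaster, 1994; Chatterjee et al., 2016). Cross and Manski (2002) describe what the reduced regression identifies without a model. In learning from label proportions (e.g., Busa-Fekete et al., 2025), the members of a group are observed together. Here we may never see two points with the same $X_S$.

Our constraint is a **conditional moment restriction**. Finite-sample methods for such restrictions typically assume a class of test functions that is both rich enough and of bounded complexity (Dikkala et al., 2020; Bennett et al., 2023). We construct the test functions from the function class and the invariant estimate.

Finally, we borrow **tools from learning theory**. Our dimension is modeled on those of Natarajan (1989) and Kearns and Schapire (1994). Counting shattered sets to handle partial concepts is an idea of Alon et al. (2021), and shattering probabilities are used by Hanneke (2012) and Goel et al. (2023). Random covers appear in Hopkins et al. (2022), and ranking by pairwise wins is analyzed by Balcan et al. (2008). Distribution-independent test functions, minimax duality and an optimal factor two all occur in density estimation (Yatracos, 1985; Bousquet et al., 2019). We also use multiplicative weights (Freund and Schapire, 1999).

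### 1.3 Contribution

Call two points *matched* if they agree on $S$. Two different functions can have the same average given $X_S$ only if they cross on matched points, one being larger at the first point and smaller at the second. The reversal dimension counts how many such crossings a class can make independently. **Our main result** is that this dimension characterizes the number of test labels needed, under the assumptions of Section 2 (Theorems 3 and 4). To our knowledge, no characterization of this kind was known.

The main step uses no test labels. From the invariant conditional and a finite unlabeled sample, we reduce the class to a list whose logarithmic size is about the reversal dimension (Theorem 2). This is possible even though the constraint itself cannot be checked from any finite sample. Table 1 shows the consequences for half-spaces.

| labels | unlabeled test examples | required error | test labels |
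|---|---|---|---|
| noiseless | none | $\varepsilon$ | $\Omega(s/\varepsilon)$ |
| noiseless | $\tilde O(p/\varepsilon^2)$ | $\varepsilon$ | $\tilde\Theta(q/\varepsilon)$ |
| arbitrary | $\tilde O(p/\varepsilon^2)$ | $2\,\mathrm{opt}+\varepsilon$ | $\tilde O(q/\varepsilon^2)$ |
| arbitrary | unlimited | $(2-a)\,\mathrm{opt}+a/8$ | $\Omega(as)$ |

*Table 1: Half-spaces with $s$ invariant and $q\ge2$ other predictors, when the invariant conditional is known. Here $\mathrm{opt}$ is the best test error of a half-space, $0<a\le1$, and tildes hide powers of $\log(1/\varepsilon)$.*

### 1.4 Organization of the paper

Section 2 states the assumptions and the main results. Section 3 describes the procedure and treats an unknown invariant set. Section 4 gives examples. All proofs are in Appendix A.

## 2. Transferring an invariant conditional

Let $X$ take values in a Borel set $\mathcal X\subseteq\mathbb R^p$. A *fiber* is the set of points with a given value of $x_S$. Write $f_P(x)=E_P[Y\mid X=x]$. Norms refer to the test distribution of $X$, so $\|g-f_P\|_2^2$ is the excess squared error of $g$. The letters $c,C$ denote positive absolute constants that may change from line to line. Our setting is the following.

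- **(B1)** The training tasks supply a Borel function $\hat\eta$ of $x_S$ with values in $[0,1]$, independently of the test samples. Its error is $\Delta=E_P\big|\hat\eta(X_S)-E_P[Y\mid X_S]\big|$.
- **(B2)** We have $|Y|\le2$. The class $\mathcal F$ consists of Borel functions $\mathcal X\to[0,1]$, each a pointwise limit of a sequence from a fixed countable subclass.
- **(B3)** For every $\varepsilon>0$ there is a finite $d(\varepsilon)$ such that, for every finitely supported $Q$, at most $e^{d(\varepsilon)}$ members of $\mathcal F$ have pairwise $L_1(Q)$ distances above $\varepsilon$.

Invariance enters only by making $\Delta$ small. Suppose that $S$ is invariant and that the test density of $X_S$ is at most $B$ times the pooled training density. Then $\Delta$ is at most $\sqrt B$ times the $L_2$ error of $\hat\eta$ on the pooled tasks. No overlap is needed for $X_N$.

Assumption (B3) is the usual condition for distribution-free learning. For binary classes one may take $d(\varepsilon)=C\,\mathrm{VC}(\mathcal F)\log(1/\varepsilon)$ when $\varepsilon\le1/2$ (Haussler, 1995). It also holds when all fat-shattering dimensions are finite (Mendelson and Vershynin, 2003).

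### 2.1 The reversal dimension

**Definition 1.** *The reversal dimension $r(\varepsilon)$ of $\mathcal F$ with respect to $S$ is the largest $k$ with the following property. There are matched pairs $(x_i,x_i')$, levels $a_i,b_i$ and margins $\gamma_i,\gamma_i'>0$ with $\gamma_i\gamma_i'\ge\varepsilon$, for $i\le k$, such that for every $\sigma\in\{\pm1\}^k$ some $f_\sigma\in\mathcal F$ satisfies*
$$\sigma_i\big(f_\sigma(x_i)-a_i\big)\ge\gamma_i,\qquad \sigma_i\big(b_i-f_\sigma(x_i')\big)\ge\gamma_i'\qquad\text{for all }i\le k.$$

The product of the margins is the natural scale for squared loss. If a function takes the values $\gamma$ and $-\gamma'$ and has mean zero, its second moment is $\gamma\gamma'$.

For a binary class, $r(\varepsilon)$ has the same value $r$ for all $\varepsilon\le1/4$. It is the largest number of matched pairs that can be labeled $(1,0)$ or $(0,1)$ in all possible ways.

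From now on $0<\varepsilon\le1/16$ and $0<\zeta\le1/2$. We set
$$\kappa=r(\varepsilon)\log^2\frac1\varepsilon+\log\frac1{\varepsilon\zeta},\qquad m_0=\left\lceil\frac{d(\varepsilon)+\log(3/\zeta)}{\varepsilon^2}\right\rceil .$$

### 2.2 Domain generalization: unlabeled test examples only

The disagreement between a function $f$ and the invariant estimate is
$$V(f)=E_P\big|\,E_P[f(X)\mid X_S]-\hat\eta(X_S)\big| .$$
Note that $V(f)\le\|f-f_P\|_1+\Delta$.

**Theorem 2 (Short list).** *Assume (B1)–(B3). Given $\hat\eta$ and $2m_0$ unlabeled test examples, Algorithm 1 below returns a list $\mathcal L$ of functions $\mathcal X\to[0,1]$ with $\log|\mathcal L|\le C\kappa$. For every $P$ and every $f\in\mathcal F$, with probability at least $1-\zeta$,*
$$\min_{g\in\mathcal L}\|f-g\|_2^2\le 2V(f)+C\varepsilon .\tag{1}$$
*If $\mathcal F$ is binary and the algorithm is run with absolute loss, the same holds with (1) replaced by*
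$$\min_{g\in\mathcal L}\|f-g\|_1\le V(f)+C\varepsilon .\tag{2}$$
*If $r(\varepsilon)=0$, the list consists of a single function.*

The entropy $d(\varepsilon)$ affects only the unlabeled sample. In particular, if $f_P\in\mathcal F$ and $r(\varepsilon)=0$, excess error $2\Delta+C\varepsilon$ is reached without any test label.

### 2.3 Multi-task learning: a few test labels

Given $n$ labeled test examples, we choose the member of $\mathcal L$ with the smallest empirical squared error.

To state that this is nearly optimal, we define the *label complexity* $n(\varepsilon)$. It is the least $n$ for which some learner, using $\hat\eta$, $n$ labeled and finitely many unlabeled test examples, has $E\|\hat f-f_P\|_2^2\le\varepsilon$ whenever $f_P\in\mathcal F$ and $\Delta\le\varepsilon^2$.

**Theorem 3 (Regression).** *Assume (B1)–(B3).*

*(a) For every $P$, with probability at least $1-2\zeta$, the estimator above satisfies*
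$$\|\hat f-f_P\|_2^2\le C\Big(\inf_{f\in\mathcal F}\|f-f_P\|_1+\Delta+\varepsilon+\frac\kappa n\Big).$$

*(b) For all $\varepsilon\le c$,*
$$\frac1\varepsilon\left(\frac{c\,r(C\varepsilon)}{\log^2(1/\varepsilon)}-1\right)\ \le\ n(\varepsilon)\ \le\ \frac{C\,r(c\varepsilon)\log^2(1/\varepsilon)}{\varepsilon}.$$
*The lower bound also holds for learners that know the test distribution of $X$.*

For classification we need no assumption that the class contains the truth. Write $\operatorname{err}(f)=P(f(X)\ne Y)$ and $\mathrm{opt}=\inf_{f\in\mathcal F}\operatorname{err}(f)$.

**Theorem 4 (Classification).** *Assume (B1)–(B3), and let $Y$ and $\mathcal F$ be $\{0,1\}$-valued.*

*(a) There is a learner using $2m_0$ unlabeled and $n$ labeled examples such that, for every $P$ with $n\ge\kappa(\mathrm{opt}+\Delta+\varepsilon)/\varepsilon^2$, with probability at least $1-2\zeta$,*
$$\operatorname{err}(\hat f)\le2\,\mathrm{opt}+\Delta+C\varepsilon .$$

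*(b) A learner with expected error at most $\varepsilon$ whenever $\mathrm{opt}=\Delta=0$ needs $n\ge(r-1)/(16\varepsilon)$, even if it knows the distribution of $X$.*

Half-spaces have $r=q$ (Section 4). The next result shows that neither the factor two nor the unlabeled sample can be dispensed with.

**Proposition 5 (Limits).** *Let $\mathcal F$ be the half-spaces of $\mathbb R^{s+q}$ with $s,q\ge1$, and consider only problems with $\Delta=0$.*

*(a) Let $0<a\le1$. A learner whose expected error is always at most $(2-a)\,\mathrm{opt}+a/8$ needs $n\ge as/4$, even if it knows the distribution of $X$.*

*(b) Let $\varepsilon\le1/32$. A learner with expected error at most $\varepsilon$ whenever $\mathrm{opt}=0$ needs at least $s/(64\varepsilon)$ labeled examples or at least $s/(2048\varepsilon^2)$ unlabeled ones.*

### 2.4 Relation to causality

Let $Y$ be binary, with causal parents $X_S$ and an invariant mechanism $\eta(x_S)=P(Y=1\mid x_S)\in(0,1)$. Let the remaining predictors be generated as
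$$X_N=\gamma Y+b(X_S)+\xi,$$
with independent noise $\xi\sim\mathcal N(0,\Omega)$, $\Omega\succ0$. The quantities $\gamma$, $b$ and $\Omega$ depend on the task. With $w=\Omega^{-1}\gamma$, Bayes' rule gives
$$\operatorname{logit}f_P(x)=\big[\operatorname{logit}\eta(x_S)-w^tb(x_S)-w^t\gamma/2\big]+w^tx_N .$$
The function in brackets changes with the task and can be as complicated as $b$. It is therefore not enough to fit a linear correction in $x_N$ on top of the invariant predictor. Nor is $X_N$ independent of $X_S$ given $Y$.

Still, the reversal dimension is at most $q$ by Proposition 8. So $\tilde O(q/\varepsilon)$ labels suffice, provided that the possible regression functions satisfy (B2)–(B3) and $\Delta\le c\varepsilon$.

## 3. Learning from unlabeled examples

One might try to estimate $V(f)$ and discard the functions for which it is large. This cannot work. Let $X_S$ be uniform on a very large finite set, let $\hat\eta=1/2$, and let $f(x)=x_N\in\{0,1\}$. If $X_N$ is an independent fair coin, then $V(f)=0$. If it is a fixed, randomly chosen function of $X_S$, then $V(f)=1/2$. The two samples have the same law until a value of $X_S$ repeats.

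### 3.1 The procedure

We use the identity $V(f)=\sup_{|\varphi|\le1}E_P[\varphi(X_S)(f(X)-\hat\eta(X_S))]$. Although the maximizing $\varphi$ cannot be learned, there are test functions that are good enough and do not depend on $P$.

Let $K=\lceil1/\varepsilon\rceil$. Take a finite subset of $\mathcal F$ and round its members down to multiples of $1/K$; call the result $G$. Round $\hat\eta$ in the same way to obtain $\bar\eta$. We treat two cases together: squared loss $\ell$ with $A=2$, and, for binary classes, absolute loss $\ell$ with $A=1$. For a large absolute constant $C_0$, put
$$M_0=\exp\big(C_0\,r(\varepsilon)\log^2(1/\varepsilon)\big),\qquad M=\lceil M_0\log(1/\varepsilon)\rceil,$$
except that $M=1$ if $r(\varepsilon)=0$.

A *certificate* assigns to each $f\in G$ an approximation $g_f:\mathcal X\to[0,1]$ and a test function $\varphi_f(x_S)\in[-1,1]$, with at most $M$ distinct functions among the $g_f$. For a distribution $\Lambda$ over certificates, define
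$$u_\Lambda(f,x)=E_\Lambda\Big[\ell\big(f(x),g_f(x)\big)-A\,\varphi_f(x_S)\big(f(x)-\bar\eta(x_S)\big)\Big]\in[-2,3].$$

**Proposition 6 (Pointwise certificates).** *For every distribution $\mu$ on $G$ there is a finitely supported $\Lambda$ such that*
$$\sum_{f\in G}\mu(f)\,u_\Lambda(f,x)\le37\varepsilon\qquad\text{for every }x\in\mathcal X.\tag{3}$$

Inequality (3) holds at every point, but only on average over $f$. The unlabeled examples serve to move weight to the functions that are approximated badly.

> **Algorithm 1: Short list**
>
> **Inputs:** $\mathcal F$, $S$, $\hat\eta$, $\varepsilon$, $\zeta$ and $2m_0$ unlabeled test examples.
>
> 1. On the first $m_0$ examples, choose an empirical $L_1$ $\varepsilon$-net of $\mathcal F$ with at most $e^{d(\varepsilon)}$ members. Round it to obtain $G$. Let $\mu_1$ be uniform on $G$.
> 2. For $t=1,\dots,m_0$, take $\Lambda_t$ satisfying (3) for $\mu_t$. Read a fresh example $X_t$ and set $\mu_{t+1}(f)\propto\mu_t(f)\exp\{\varepsilon\,u_{\Lambda_t}(f,X_t)\}$.
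> 3. Let $\bar\Lambda$ be the average of the $\Lambda_t$. If $r(\varepsilon)=0$, each certificate contains one function $g$; return $E_{\bar\Lambda}\,g$.
> 4. Otherwise draw $\lceil2\log(3/\zeta)/\varepsilon\rceil$ certificates from $\bar\Lambda$ and return all their functions $g_f$.

### 3.2 An unknown invariant set

Suppose that we only have finitely many candidates $(S_j,\hat\eta_j)$, with positive weights $\omega_j$ that sum to one. Let $\Delta_j$ and $\kappa_j$ be the corresponding quantities.

**Corollary 7 (Selection).** *Assume (B1)–(B3) for each candidate. There is a learner using $2m_0$ unlabeled and $n$ labeled examples such that, whenever $f_P\in\mathcal F$, with probability at least $1-2\zeta$,*
$$\|\hat f-f_P\|_2^2\le C\varepsilon+C\min\left\{\min_j\Big(\Delta_j+\frac{\kappa_j+\log(1/\omega_j)}n\Big),\ \frac{d(\varepsilon)+\log(1/\zeta)}n\right\}.$$

One may include every subset, giving weight $1/((p+1)\binom pq)$ to a set that omits $q$ predictors. Not knowing the invariant set then adds at most $(q+1)\log(p+1)$ to $\kappa$. The last term of the bound applies even if no candidate is invariant.

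## 4. Examples

**Proposition 8 (Reversal dimensions).**

*(a) Fix $\Phi:\mathcal X\to\mathbb R^k$ and a function $\psi(x,t)$ that is nondecreasing in $t$. If every $f\in\mathcal F$ has the form $\psi(x,\,g(x_S)+w^t\Phi(x))$, with arbitrary $g$ and $w$, then $r(\varepsilon)\le k$. For half-spaces, $r=q$.*

*(b) Fix a nondecreasing 1-Lipschitz function $\psi$. If every $f\in\mathcal F$ has the form $\psi(g(x_S)+h(x_N))$, with $h$ in the unit $\beta$-Hölder ball on $[0,1]^q$, then $r(\varepsilon)\le C_{\beta,q}\,\varepsilon^{-q/(2\beta)}$.*

*(c) If $\mathcal F$ consists of all 1-Lipschitz functions $[0,1]^p\to[0,1]$ and $q\ge1$, then $r(\varepsilon)\ge c_p\,\varepsilon^{-p/2}$.*

Part (a) covers bounded linear and logistic models. It also covers a network on $x_S$ whose output unit receives $x_N$ linearly: the size of the network does not enter the bound on test labels. The case $k=0$ includes the classifiers $1\{x_N\ge g(x_S)\}$, for which Theorem 2 needs no labels.

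In part (b), Theorem 3 gives the rate $n^{-2\beta/(2\beta+q)}$ up to logarithms, when $f_P\in\mathcal F$ and $\Delta$ is at most of this order. The rate does not depend on $s$ or on the class of $g$, as long as (B2)–(B3) hold.

Part (c) is a negative example. It gives $n(\varepsilon)\ge c_p\,\varepsilon^{-1-p/2}/\log^2(1/\varepsilon)$ for small $\varepsilon$. Up to the logarithms, this is the cost of learning from the test task alone (Györfi et al., 2002). With unrestricted interactions, one non-invariant predictor removes the worst-case benefit of invariance.

## 5. Conclusions and further directions

An invariant conditional, together with unlabeled examples, determines the regression function of a new task except for its crossings within fibers. Under (B1)–(B3), the reversal dimension measures what it costs in labels to learn these crossings.

Several questions remain. Our procedure works with an exponentially large net, and we do not know whether its guarantees for half-spaces can be reached in polynomial time. We have not treated unbounded targets or analyzed the Gaussian EM estimator of Rojas-Carulla et al. (2018). The logarithmic factors may not be sharp. Finally, several invariant sets used jointly could save more labels than the best single one.

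## Appendix A. Proofs

### A.1 A covering lemma

A *partial concept* on a set $Z$ is a map $c:Z\to\{-1,0,1\}$, where $0$ means undefined. A class *shatters* $(z_1,\dots,z_j)$ if it realizes every vector in $\{\pm1\}^j$ there. It shatters the empty tuple if it is nonempty. Given a distribution $\nu$ on $Z$, a map $\hat c:Z\to\{\pm1\}$ is *$\delta$-accurate* for $c$ if $\nu(\hat c\,c=-1)\le\delta$.

**Lemma 9.** *Let $Z$ be finite and $0<\delta\le1/2$. Let $\mathcal C$ be a nonempty class of partial concepts that shatters no more than $k$ points. There is a random $\hat c$ which, for each $c\in\mathcal C$, is $\delta$-accurate with probability at least $\exp(-Ck\log^2(1/\delta))$.*

*Proof.* If $k=0$, no two concepts conflict, and we take a common extension. Otherwise put $\lambda=4k/\delta$. For $B\subseteq\mathcal C$, let $\mathrm{sh}_j(B)$ be the probability that $B$ shatters $j$ independent draws from $\nu$, and define
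$$U(B)=\sum_{j=0}^k\frac{\lambda^j}{j!}\,\mathrm{sh}_j(B).$$
For nonempty $B$ we have $1\le U(B)\le(\lambda/k)^ke^k=(4e/\delta)^k$.

Let $B_{z,\pm}=\{c\in B:c(z)=\pm1\}$. A tuple shattered by either part is shattered by $B$. If both parts shatter it, then $B$ shatters it together with $z$. Hence
$$U(B_{z,+})+U(B_{z,-})\le U(B)+\Psi(z),\qquad \Psi(z)=\sum_{j\ge0}\frac{\lambda^j}{j!}\Pr\big(B\text{ shatters }(z,Z_1,\dots,Z_j)\big).$$
Shifting the summation index gives $E_\nu\Psi\le(k/\lambda)U(B)=\delta U(B)/4$. For nonempty $B$, therefore, $\Psi\le U(B)/2$ outside an exceptional set of mass at most $\delta/2$.

Let $\hat c_B(z)$ be the sign whose part has the larger value of $U$, with ties resolved as $+$. Let $B[z]$ be the other part. For non-exceptional $z$ we have $U(B[z])\le\frac34U(B)$.

Consider the chain $B_{t+1}=B_t[Z_{t+1}]$ with independent $Z_t\sim\nu$. We claim the following: if $c\in B_0$ and $U(B_0)<(4/3)^{j+1}$, then with probability at least $(\delta/2)^j$ one of $\hat c_{B_0},\dots,\hat c_{B_j}$ is $\delta$-accurate for $c$.

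This is clear if $\hat c_{B_0}$ is accurate. Otherwise, with probability at least $\delta/2$, the point $Z_1$ is non-exceptional and $c(Z_1)=-\hat c_{B_0}(Z_1)$. On this event $c\in B_1$ and $1\le U(B_1)<(4/3)^j$. This is impossible for $j=0$, and for $j>0$ the claim follows by induction.

Take $B_0=\mathcal C$ and $j=\lfloor k\log_{4/3}(4e/\delta)\rfloor$. Output $\hat c_{B_t}$ with $t$ uniform on $\{0,\dots,j\}$. The success probability is at least $(\delta/2)^j/(j+1)\ge(\delta/4)^j$. ∎

### A.2 A known distribution on a finite set

Let $G$ and $\bar\eta$ be as in Section 3.1, and let $Q$ be a distribution on a finite set $\mathcal X_0\subseteq\mathcal X$. Put $V_Q(f)=E_Q|E_Q[f\mid X_S]-\bar\eta|$. We draw a matched pair $(X,X')$ by drawing a fiber from $Q$ and then two conditionally independent points in it.

**Lemma 10.** *There is a random $g:\mathcal X_0\to[0,1]$ such that each $f\in G$ satisfies $E_Q(f-g)^2\le2V_Q(f)+36\varepsilon$ with probability at least $1/M_0$.*

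*Proof.* Let $\theta=16\varepsilon$ and $\Gamma=\{0,1/K,\dots,1\}$. Call $(v,w)\in\Gamma^2\times\Gamma^2$ *admissible* if the gaps $v_1-w_1$ and $w_2-v_2$ are positive and their product is at least $\theta$. There are between $1$ and $J=(K+1)^4$ admissible elements.

Let $Z$ consist of all $(x,x',v,w)$ with $(x,x')$ matched in $\mathcal X_0$ and $(v,w)$ admissible. Under $\nu$, the pair is $(X,X')$ and $(v,w)$ is independent and uniform. Set $c_f(x,x',v,w)$ to $1$ if $(f(x),f(x'))=v$, to $-1$ if $(f(x),f(x'))=w$, and to $0$ otherwise.

These concepts shatter at most $r(\varepsilon)$ points. Indeed, each gap is at least $\theta\ge2/K$, so undoing the rounding shrinks it by at most half. A shattered set thus satisfies Definition 1 with margins equal to a quarter of the gaps, and their product is at least $\theta/16=\varepsilon$.

Apply Lemma 9 with $\delta=\varepsilon^2/(2J)$, and note that $\log(1/\delta)\le C\log(1/\varepsilon)$. Among the members of $G$ for which $\hat c$ is accurate, let $g$ minimize $V_Q$. If there are none, choose $g$ arbitrarily.

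Suppose that $\hat c$ is accurate for $f$, and let $h=f-g$, with positive and negative parts $h_\pm$. If $h_+(x)h_-(x')\ge\theta$, then $c_f$ and $c_g$ conflict at one admissible $(v,w)$ for this pair, and $\hat c$ errs there for one of them. Therefore
$$\Pr\big(h_+(X)h_-(X')\ge\theta\big)\le2J\delta=\varepsilon^2 .\tag{4}$$

Now condition on a fiber. Let $\rho$ be the conditional probability of the event in (4); note that $\rho\le1/4$. Let $t_\pm\in[0,1]$ be the largest numbers with $\Pr(h_\pm\ge t_\pm)>\sqrt\rho$. Then $\Pr(h_\pm>t_\pm)\le\sqrt\rho$, and independence forces $t_+t_-<\theta$. We obtain
$$Eh_+\le(Eh)_++Eh_-\le(Eh)_++t_-+\sqrt\rho,$$
$$Eh_+^2\le t_+Eh_++\sqrt\rho\le(Eh)_++\theta+2\sqrt\rho .$$
Adding the symmetric bound gives $Eh^2\le|Eh|+2\theta+4\sqrt\rho$.

Finally, average over fibers. The first term contributes at most $V_Q(f)+V_Q(g)\le2V_Q(f)$. The last contributes at most $4\varepsilon$, by (4) and Jensen's inequality. ∎

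**Lemma 11.** *If $\mathcal F$ is binary, there is a random $g:\mathcal X_0\to[0,1]$ such that each $f\in G$ satisfies $E_Q|f-g|\le V_Q(f)+\varepsilon$ with probability at least $1/M_0$.*

*Proof.* The partial concepts $c_f(x,x')=f(x)-f(x')$ shatter at most $r$ matched pairs. Apply Lemma 9 to the law of $(X,X')$ with $\delta=\varepsilon^2/4$. Put
$$t(x,x')=\tfrac12+\tfrac14\big(\hat c(x,x')-\hat c(x',x)\big),\qquad T(x)=E[t(x,X')\mid X'_S=x_S].$$
Thus $t(x,x')+t(x',x)=1$. On each fiber, let $g$ equal $1$ where $T$ is above a threshold, $0$ where it is below, and a constant in $[0,1]$ at the threshold. Choose the threshold and the constant so that $E_Q[g\mid X_S]=\bar\eta$.

Suppose that $\hat c$ is accurate for $f$, and condition on a fiber. Define
$$\alpha=f(1-g),\quad \beta=(1-f)g,\quad a=E\alpha,\quad b=E\beta,\quad \rho=E\big[f(X)(1-f(X'))\,t(X',X)\big].$$
Then $2\rho$ is the conditional error probability of $\hat c$. Also $E|f-g|=a+b$ and $a-b=Ef-\bar\eta$.

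By symmetry, $E[\alpha(X)\alpha(X')t(X,X')]=a^2/2$, and likewise for $\beta$. Inserting $1\ge\alpha(X')+1-f(X')$ and $1\ge\beta(X')+f(X')$, respectively, gives
$$E[\alpha T]\ge\frac{a^2}2+a(1-Ef)-\rho,\qquad E[\beta(1-T)]\ge\frac{b^2}2+b\,Ef-\rho .$$
The function $T$ is at most the threshold where $\alpha>0$, and at least the threshold where $\beta>0$. So if $a,b>0$, then $E[\alpha T]/a\le E[\beta T]/b$. Combining the three inequalities yields $(a+b)/2\le\rho/a+\rho/b$, that is, $ab\le2\rho$.

In every case, then,
$$E|f-g|=|a-b|+2\min(a,b)\le|Ef-\bar\eta|+2\sqrt{2\rho}.$$
Averaging over fibers gives at most $V_Q(f)+2\sqrt\delta$. ∎

### A.3 Proof of Proposition 6

We first reduce to a finite set. The *pattern* of $x$ is $(f(x))_{f\in G}$. The *type* of a fiber consists of its value of $\bar\eta$ and the set of patterns that occur in it. There are finitely many types. Choose one fiber of each type, and in it one point with each of its patterns. These points form a finite set $\mathcal X_0\subseteq\mathcal X$.

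Let $\pi(x)\in\mathcal X_0$ be the point with the type and pattern of $x$. The map $\pi$ preserves $\bar\eta$ and every $f\in G$, and $\pi(x)_S$ depends only on $x_S$. Composing a certificate on $\mathcal X_0$ with $\pi$ therefore gives a certificate on $\mathcal X$. It suffices to prove (3) on $\mathcal X_0$. Types are determined by projections of Borel sets, so $\pi$ is universally measurable.

Fix any distribution $Q$ on $\mathcal X_0$. Take $\varphi_f=\operatorname{sign}(E_Q[f\mid X_S]-\bar\eta)$, so that $E_Q[\varphi_f(f-\bar\eta)]=V_Q(f)$. Draw $M$ independent copies of the function $g$ from Lemma 10 or 11, and let $g_f$ be the copy with the smallest $Q$-loss for $f$.

All copies fail for $f$ with probability at most $(1-1/M_0)^M\le\varepsilon$, and losses are at most one. Thus the expectation of
$$\sum_f\mu(f)\,E_Q\big[\ell(f,g_f)-A\varphi_f(f-\bar\eta)\big]$$
is at most $37\varepsilon$. Some realization is a certificate for which this sum is at most $37\varepsilon$.

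Each certificate determines a vector in $\mathbb R^{\mathcal X_0}$, namely the left side of (3) for the point mass at that certificate. These vectors form a compact set. We have shown that for every $Q$, one of them has $Q$-average at most $37\varepsilon$. By the minimax theorem, some point of their convex hull has all coordinates at most $37\varepsilon$. This point is a finite mixture of certificates. ∎

### A.4 Proof of Theorem 2

**The net.** In Step 1, take a maximal $\varepsilon$-separated subset of the countable subclass in (B2). It is an empirical $\varepsilon$-net of $\mathcal F$ of size at most $e^{d(\varepsilon)}$.

On every sample, the class $\{|f-f'|:f,f'\in\mathcal F\}$ has an $L_1$ cover of radius $2\varepsilon$ and size $e^{2d(\varepsilon)}$. Apply symmetrization, the maximal inequality for finite classes and McDiarmid's inequality. With probability at least $1-\zeta/3$, the empirical and true means of this class differ uniformly by at most $C\varepsilon$.

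On this event, our fixed $f$ has a neighbor $f_0\in G$ with $\|f-f_0\|_1\le C\varepsilon$. We condition on the first sample.

**The weights.** Write $u_t=u_{\Lambda_t}$. Hoeffding's lemma and (3) give
$$\log\sum_{f'\in G}\mu_t(f')\,e^{\varepsilon u_t(f',X_t)}\le37\varepsilon^2+\tfrac{25}8\varepsilon^2\le41\varepsilon^2 .$$
Since $\mu_{m_0+1}(f_0)\le1$, it follows that $\varepsilon\sum_tu_t(f_0,X_t)\le\log|G|+41m_0\varepsilon^2$. The average of the $u_t(f_0,X_t)$ is therefore at most $42\varepsilon$.

Each $u_t$ is determined before $X_t$ is read. By the Azuma–Hoeffding inequality, with probability at least $1-\zeta/3$,
$$E_P\,u_{\bar\Lambda}(f_0,X)=\frac1{m_0}\sum_tE_P\,u_t(f_0,X)\le47\varepsilon .$$
Every test function satisfies $E_P[\varphi\,(f_0-\bar\eta)]\le V(f)+C\varepsilon$, and both losses are 2-Lipschitz on $[0,1]$. Hence
$$E_{\bar\Lambda}\,E_P\,\ell(f,g_{f_0})\le b:=A\,V(f)+C\varepsilon .\tag{5}$$

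**The list.** If $r(\varepsilon)=0$, then (5) and convexity of the loss prove the claim for $E_{\bar\Lambda}g$. Otherwise we may assume $b<1$. By Markov's inequality, a random certificate has $E_P\ell(f,g_{f_0})>b+\varepsilon$ with probability at most $1/(1+\varepsilon)\le e^{-\varepsilon/2}$. All certificates drawn in Step 4 do so with probability at most $\zeta/3$.

Finally, $|\mathcal L|\le M\lceil2\log(3/\zeta)/\varepsilon\rceil\le e^{C\kappa}$. ∎

### A.5 Upper bounds in Theorems 3 and 4, and Corollary 7

Consider lists $\mathcal L_j$ that are independent of the labeled sample, with weights $\omega_j$ of total at most two. For $g\in\mathcal L_j$, put
$$W_g=(Y-g(X))^2-(Y-f_P(X))^2,\qquad \lambda_g=\frac Cn\log\frac{4|\mathcal L_j|}{\omega_j\zeta}.$$
Then $EW_g=\|g-f_P\|_2^2$, $|W_g|\le21$ and $EW_g^2\le49\,EW_g$.

By Bernstein's inequality and a union bound, with probability at least $1-\zeta$ each empirical mean of $W_g$ is within $EW_g/3+\lambda_g$ of its expectation. The minimizer $\hat f$ of the empirical squared error plus $\lambda_g$ then satisfies
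$$\|\hat f-f_P\|_2^2\le2\|g-f_P\|_2^2+3\lambda_g\qquad\text{for every listed }g.\tag{6}$$

**Theorem 3(a).** Use one list, so that the penalty is constant. Fix $f\in\mathcal F$ within $\varepsilon$ of the infimum. Combine (1) and (6) with $V(f)\le\|f-f_P\|_1+\Delta$ and $\|f-f_P\|_2^2\le3\|f-f_P\|_1$.

**Upper bound in Theorem 3(b).** Apply (a) with both $\varepsilon$ and $\zeta$ replaced by $c\varepsilon$. On the failure event the excess error is at most one. If $r(c\varepsilon)\ge1$, then $\kappa\le Cr(c\varepsilon)\log^2(1/\varepsilon)$, which gives the bound. If $r(c\varepsilon)=0$, use the single function of Theorem 2.

**Corollary 7.** Run Algorithm 1 for every candidate on the same unlabeled sample. Add $G$ itself as a list of weight one; with probability at least $1-\zeta$ it contains a function with $\|g-f_P\|_2^2\le C\varepsilon$. The term that attains the minimum in the corollary does not depend on the test samples, so only its list has to succeed. Now apply (6).

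**Theorem 4(a).** Fix $f\in\mathcal F$ with $\operatorname{err}(f)\le\mathrm{opt}+\varepsilon$. Jensen's inequality gives $V(f)\le\operatorname{err}(f)+\Delta$. By (2), with probability at least $1-\zeta$ some $g\in\mathcal L$ has $E|Y-g(X)|\le2\,\mathrm{opt}+\Delta+C\varepsilon$.

The classifiers $1\{g\ge j/K\}$, $1\le j\le K$, have average error at most $E|Y-g(X)|+\varepsilon$. Minimize the empirical error over all $K|\mathcal L|$ such classifiers. If the best of them has error $b$, Bernstein's inequality bounds the error of the minimizer by $b+C(\sqrt{b\kappa/n}+\kappa/n)$, with probability at least $1-\zeta$. Under the condition on $n$, this is at most $b+C\varepsilon$. ∎

### A.6 Lower bound in Theorem 3

In this section let $\theta=128\varepsilon$, $K=\lceil\varepsilon^{-2}\rceil$ and $J=(K+1)^4$. Take $R\ge1$ pairs and functions $f_\sigma$ as in Definition 1 at scale $\theta$. All margins are at most $1/2$, and hence at least $2\theta$.

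**Fixing the values.** Let $z_{\sigma,i}$ be $(f_\sigma(x_i),f_\sigma(x_i'))$ rounded down to multiples of $1/K$. Let $W_i^\pm=\{z_{\sigma,i}:\sigma_i=\pm1\}$. Any $v\in W_i^+$ and $w\in W_i^-$ satisfy $v_1-w_1\ge\gamma_i$ and $w_2-v_2\ge\gamma_i'$.

Draw $i$ uniformly, and then $(v,w)$ uniformly from $W_i^+\times W_i^-$. Define $c_\sigma(i,v,w)$ to be $1$ if $z_{\sigma,i}=v$, $-1$ if $z_{\sigma,i}=w$, and $0$ otherwise. Let $k$ be the size of a largest shattered set. Its indices $i$ are distinct, because a nonzero value $c_\sigma(i,v,w)$ equals $\sigma_i$.

Apply Lemma 9 with $\delta=1/(8J)$. Each index with $\sigma_i\ne\tau_i$ gives a point of mass at least $1/(RJ)$ at which $c_\sigma$ and $c_\tau$ conflict. So if $\hat c$ is accurate for both, their Hamming distance is at most $R/4$. By Hoeffding's inequality, each $\hat c$ is accurate for at most a fraction $e^{-R/8}$ of all $\sigma$. Comparing this with Lemma 9 yields
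$$k\ge cR/\log^2(1/\varepsilon).$$

After relabeling, we have $k$ matched pairs and functions $f_\sigma\in\mathcal F$, $\sigma\in\{\pm1\}^k$, whose rounded values on pair $i$ are $v_i$ or $w_i$ according to $\sigma_i$. The gaps $u_i=v_{i1}-w_{i1}$ and $u_i'=w_{i2}-v_{i2}$ are positive, with $u_iu_i'\ge\theta$. We will show that $n\varepsilon\ge k/4096-1$, so we may assume $k\ge2$.

**The test tasks.** Give pair $i<k$ the mass $\theta/((k-1)u_iu_i')$. Give the remaining mass to pair $k$, and fix $\sigma_k=1$. Divide the mass of each pair between $x_i$ and $x_i'$ in the ratio $u_i':u_i$. Under these weights, $v_i$ and $w_i$ have the same mean, and their mean squared difference is $u_iu_i'$.

The rounded functions therefore share one conditional mean given $X_S$, which we take as $\hat\eta$. Let $Y\in\{\pm2\}$ have conditional mean $f_\sigma(X)$. Then $\Delta\le1/K\le\varepsilon^2$, and neither $\hat\eta$ nor the law of $X$ depends on $\sigma$. With $d_H$ denoting Hamming distance,
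$$\Big|\,\|f_\sigma-f_\tau\|_2-\sqrt{\theta\,d_H(\sigma,\tau)/(k-1)}\,\Big|\le\varepsilon^2 .$$

**Testing.** A greedy packing gives at least $e^{(k-1)/8}$ sign vectors at Hamming distances above $(k-1)/4$. Their functions have distances between $\sqrt\theta/4$ and $2\sqrt\theta$. Since $P(Y=2\mid X)\in[1/2,3/4]$, the Kullback–Leibler divergence per labeled example is at most $\|f_\sigma-f_\tau\|_2^2/3\le2\theta$.

A learner with expected excess error at most $\varepsilon$ has $\|\hat f-f_\sigma\|_2<\sqrt\theta/8$ with probability at least $1/2$, and it then identifies $\sigma$. Fano's inequality gives $2n\theta+\log2\ge(k-1)/16$. Hence $n\varepsilon\ge k/4096-1$. ∎

### A.7 Proofs of Theorem 4(b) and Proposition 5

In all three constructions, $P(Y=1\mid X_S)=\hat\eta=1/2$ exactly, and the signs $\sigma_i$ are independent and uniform. The training tasks can thus be chosen independently of $\sigma$, so unlimited training data would not help.

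**Theorem 4(b).** Assume $r\ge2$, and take $r$ pairs as in Definition 1. Give each of the first $r-1$ the mass $8\varepsilon/(r-1)$, and give the rest to the last pair. Split each mass equally between the two points, and let $Y=f_\sigma(X)$.

If $n\le(r-1)/(16\varepsilon)$, each of the first $r-1$ pairs is missed by the labeled sample with probability at least $1/2$. On a missed pair the expected error rate is $1/2$. The expected error is therefore at least $2\varepsilon$. ∎

For Proposition 5, let $X_S$ be uniform on the unit vectors $e_1,\dots,e_s$. Let $Z$ be the first coordinate of $X_N$, and set the other coordinates to zero. The half-space $1\{z\ge\sum_i t_ix_{S,i}\}$ can use a separate threshold $t_i$ on each fiber.

**Proposition 5(a).** Let $Z$ be uniform on $\{\pm1\}$, and let $Y=1\{Z=\sigma_i\}$ on fiber $i$. Take $t_i=0$ if $\sigma_i=1$, and $t_i=2$ otherwise. This shows that $E\,\mathrm{opt}\le1/4$.

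Any learner has expected error rate $1/2$ on fibers without a label, so its expected error is at least $(1-n/s)/2$. The guarantee forces $(1-n/s)/2\le(2-a)/4+a/8$, that is, $n\ge as/4$. ∎

**Proposition 5(b).** Put $b=8\varepsilon$. If $\sigma_i=1$, give $Z=-1,0,1$ the conditional probabilities $\frac12,\,b,\,\frac12-b$ on fiber $i$, and let $Y=1\{Z\ge0\}$. If $\sigma_i=-1$, use the probabilities $\frac12-b,\,b,\,\frac12$, and let $Y=1\{Z\ge1\}$. In both cases $\mathrm{opt}=0$.

Flipping $\sigma_i$ changes the law of one labeled example by $2b/s$ in total variation. For one unlabeled example, the Kullback–Leibler divergence is $(b/s)\log\frac1{1-2b}\le4b^2/s$. By Pinsker's inequality, the laws of $n$ labeled and $m$ unlabeled examples differ in total variation by at most
$$2bn/s+\sqrt{2b^2m/s}.$$
This is at most $1/2$ if $n\le s/(64\varepsilon)$ and $m\le s/(2048\varepsilon^2)$.

The point $(e_i,0)$ has mass $b/s$, and its label determines $\sigma_i$. It is therefore misclassified with probability at least $1/4$. Summing over $i$, the expected error is at least $b/4=2\varepsilon$. ∎

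### A.8 Proof of Proposition 8

(a) Suppose that more than $k$ pairs satisfy Definition 1, and let $y_i=\Phi(x_i)-\Phi(x_i')$. Then $\sum_i\lambda_iy_i=0$ for some $\lambda\ne0$. Choose $\sigma$ with $\sigma_i\lambda_i=|\lambda_i|$.

The difference $f_\sigma-f_{-\sigma}$ has sign $\sigma_i$ at $x_i$ and sign $-\sigma_i$ at $x_i'$. By monotonicity, so does the difference of the arguments of $\psi$. Subtracting cancels the functions of $x_S$ and gives $\sigma_i(w_\sigma-w_{-\sigma})^ty_i>0$ for all $i$. Summing with weights $|\lambda_i|$ gives $0>0$, a contradiction.

For half-spaces this shows $r\le q$. The pairs with $x_S=0$ and $x_N=\pm e_i$ show $r\ge q$.

(b) Suppose that $\sigma_i=1$ and $\tau_i=-1$. The same subtraction shows that the values of $h_\sigma-h_\tau$ at the two points of pair $i$ differ by at least $2(\gamma_i+\gamma_i')\ge4\sqrt\varepsilon$. The $2^{r(\varepsilon)}$ functions $h_\sigma$ are thus $2\sqrt\varepsilon$-separated in supremum norm. A $t$-separated subset of the Hölder ball has logarithmic size at most $C_{\beta,q}\,t^{-q/\beta}$ (Kolmogorov and Tikhomirov, 1959).

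(c) Take a grid of spacing $2\sqrt\varepsilon$, and pair its points along one coordinate in $N$. This gives at least $(2\sqrt\varepsilon)^{-p}/3$ disjoint matched pairs. Every assignment of the values $1/2\pm\sqrt\varepsilon$ to the grid is 1-Lipschitz and extends to a member of $\mathcal F$. ∎
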